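\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Riccati equation for infinite-horizon stochastic linear-quadratic control with a hidden Markov regime and control-dependent scalar noise}
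\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study an indefinite stochastic linear-quadratic (SLQ) problem over an infinite horizon for a regime-switching jump-diffusion whose Markov chain is hidden. The controller samples the state as often as it wishes and sees nothing else. What it learns about the regime depends on the control it applies, so this is a dual control problem. Suppose that the Brownian motion is one-dimensional, the control enters the diffusion in every regime, the matrices that multiply the state at the switches are invertible, and the system is stabilizable. We prove that, for almost every initial state, the value equals that of a problem with an explicit filtration which does not depend on the control. If the problem is finite, its value is almost everywhere a quadratic form in the state, with a matrix that is analytic on each open face of the simplex of beliefs. Under a strict finiteness condition, satisfied by positive definite weights, this matrix is the unique stabilizing classical solution of a Riccati equation on the simplex. The same holds for any number of Brownian motions under an algebraic condition on pairs of regimes. We apply the results to lifetime wealth tracking.

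\section{Introduction}
Let $W$ be a $d$-dimensional standard Brownian motion, and let $\alpha$ be an independent Markov chain on $\mathcal{S}=\{1,\dots,L\}$ with generator $\Pi=(\pi_{ij})$, not necessarily irreducible. We write $\PP_i$ and $\PP_p$ when $\alpha_0=i$ and when $\alpha_0$ has law $p$, respectively. Let $\widetilde N_j$ be the compensated number of jumps of $\alpha$ into $j$. Consider the system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=[A(\alpha_t)X(t)+B(\alpha_t)u(t)]dt+\sum_{k=1}^d[C_k(\alpha_t)X(t)+D_k(\alpha_t)u(t)]dW_k(t)\\
&\quad+\sum_{j=1}^L[E_j(\alpha_{t-})X(t-)+F_j(\alpha_{t-})u(t)]d\widetilde N_j(t),\\
X(0)&=x,
\end{aligned}\right.
\end{equation}
with state in $\R^n$ and control in $\R^m$. When $d=1$ we drop the index $k$. Put $z=(x,u)$ and $Z(t)=(X(t-),u(t))$. The cost functional is
\begin{equation}\label{cost}
J(x,p;u)=\E_p\int_0^\infty \ell_{\alpha_t}(Z(t))\,dt,\qquad
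\ell_i(z)=\ip{Q(i)x}{x}+2\ip{S(i)x}{u}+\ip{R(i)u}{u},
\end{equation}
where $Q(i)$ and $R(i)$ are symmetric and may be indefinite.

The controller knows the coefficients and the prior $p$, but does not observe $\alpha$ or $W$. A \emph{strategy} is a sequence of Borel rules. At the sampling time $\tau_k$, starting from $\tau_0=0$, it uses $X(\tau_0),\dots,X(\tau_k)$ to choose a rational time $\tau_{k+1}>\tau_k$ and a constant control on $(\tau_k,\tau_{k+1}]$. We require $\tau_k\to\infty$ almost surely. A strategy, or a control, is \emph{admissible} at $x$ if $\E_i\int_0^\infty|Z|^2dt<\infty$ for every $i$. Let $\mathcal{U}_{ad}(x)$ be the set of admissible strategies.

\medskip
\noindent\textbf{Problem (H-SLQ)$_\infty$.} For given $x$ and $p$, determine
\[
V(x,p)\triangleq\inf_{u\in\mathcal{U}_{ad}(x)}J(x,p;u)
\]
and the behaviour of the minimizing strategies.

\medskip
The system is \emph{stabilizable} if $\mathcal{U}_{ad}(x)\ne\emptyset$ for almost every $x$. The problem is \emph{finite} if, for each $p$, $V(x,p)>-\infty$ for almost every $x$. It is \emph{strictly finite} if it remains finite when every $\ell_i$ is replaced by $\ell_i-\delta|z|^2$ for some $\delta>0$. This is the case when the $\ell_i$ are positive definite.

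When the regime is observed, the problem is well understood. Ait Rami and Zhou \cite{AZ} related the indefinite problem for diffusions to a linear matrix inequality, and Li et al.\ \cite{LZA} added Markov modulation. Sun and Yong \cite{SY} characterized solvability for diffusions by stabilizing solutions of a Riccati equation. Our starting point is the paper of Ding et al.\ \cite{DWXZ}. For \eqref{state}--\eqref{cost} with $d=1$, they proved that closed-loop solvability is equivalent to the existence of a stabilizing solution of coupled algebraic Riccati equations (CAREs). Wu et al.\ \cite{WLXZ} treat the finite horizon. The optimal feedback in these two papers is a function of the current regime. In the motivating applications, however, the regime is a bull or bear market, and it has to be inferred.

With a hidden regime, the control both steers the state and affects what the state reveals. This is the dual effect of Feldbaum \cite{F}; see also Bar-Shalom and Tse \cite{BT}. For additive noise, Caines and Chen \cite{CC} proved a verification theorem. Caines and Zhang \cite{CZ} and Tan and Zhang \cite{TZ} constructed stabilizing adaptive controls, the latter by estimating the regime from samples, and Guo \cite{G} recently gave necessary and sufficient conditions for adaptive stabilizability. Exact optimal solutions are rare; a well-known scalar example is due to Bene\v{s} et al.\ \cite{BKR}. In general one obtains a fully nonlinear degenerate Bellman equation in the state and the belief, as in Cohen et al.\ \cite{CKM} for an unknown constant drift parameter.

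Two simpler situations are classical. Regimes with different volatilities are revealed by the quadratic variation; see, for example, \cite[Proposition 2.1]{KLS}. And when the observation is an uncontrolled process, such as an asset price, one can filter first and optimize afterwards; see Wonham \cite{Wo} and Sass and Haussmann \cite{SH}.

We show that scalar control-dependent noise leads to a dichotomy, although the only observation is the controlled state. Either two regimes can be told apart in arbitrarily short time and with arbitrarily small energy, or their drifts differ by a \emph{constant} multiple of the diffusion coefficient. In the second case, no control can speed up learning from the continuous motion. The contributions are as follows. We assume throughout this list that the matrices $I+E_j(i)$ are invertible.
\begin{itemize}
\item[(i)] Suppose that $d=1$ and $D(i)\ne0$ for all $i$ or, for any $d$, that condition (H2) below holds. If the system is stabilizable, then for almost every $x$ the value equals that of an SLQ problem with a fixed filtration (Theorem \ref{thm-red}).
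\item[(ii)] Under the same assumptions, finiteness is equivalent to a linear matrix differential inequality on the simplex of beliefs. Its largest solution gives the value almost everywhere and is analytic on each open face, with no ellipticity assumption. An optimal belief-dependent gain exists exactly when a Riccati equation has a stabilizing solution. This is so for every strictly finite problem, and minimizing strategies then converge to the optimal feedback (Theorem \ref{thm-ric}).
\item[(iii)] For systems that are stabilizable with the regime observed, we determine exactly when hiding the regime costs nothing. For $d=1$, we prove that (H2) is also necessary for the closure of the set of strategies to be described by a fixed filtration (Theorem \ref{thm-conv}).
\end{itemize}

Section \ref{sec-2} classifies pairs of regimes and introduces the filter. Section \ref{sec-3} contains the three theorems. Section \ref{sec-4} treats lifetime wealth tracking, and Section \ref{sec-5} shows by examples that the hypotheses cannot simply be dropped.

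\section{Preliminary results}\label{sec-2}
The letter $K$ denotes a constant that may change from line to line, and $M^\dag$ is the pseudo-inverse of $M$. Recall that a semialgebraic null set lies in the zero set of a nonzero polynomial, and that a semialgebraic set of positive measure contains a ball. We use the standard estimates
\begin{equation}\label{est}
\E_i\sup_{t\le T}|X^u-X^v|^2\le K_T\,\E_i\!\int_0^T\!|u-v|^2dt,\qquad
\E_i\sup_{t\le h}|X^u-x|^2\le K\Big(h|x|^2+\E_i\!\int_0^h\!|u|^2dt\Big),
\end{equation}
where $h\le1$. Define the jump and the drift between switches by
\[
\gamma_{ij}(z)=E_j(i)x+F_j(i)u,\qquad b_i(z)=A(i)x+B(i)u-\sum_{j\ne i}\pi_{ij}\gamma_{ij}(z).
\]
Let $\sigma_i(z)$ be the $n\times d$ matrix with columns $C_k(i)x+D_k(i)u$. Put $a_i=\sigma_i\sigma_i^\top$ and $b_{ij}=b_i-b_j$.

\begin{definition}
Regimes $i$ and $j$ are \emph{equivalent} if there are an orthogonal matrix $O$ and a vector $\theta\in\R^d$ such that
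\[
\sigma_j\equiv\sigma_iO,\qquad b_j\equiv b_i+\sigma_i\theta,\qquad \theta\in\operatorname{range}\sigma_i(z)^\top\ \text{ for almost every }z.
\]
They are \emph{separated} if $a_i\not\equiv a_j$, or if for almost every $x$ and every $M>0$ there are $u\in\R^m$ and $w\in\R^n$ with
\begin{equation}\label{sep}
\ip{w}{b_{ij}(x,u)}^2>M(1+|u|^2)\ip{a_i(x,u)w}{w}.
\end{equation}
\end{definition}

The two properties exclude each other. The first is an equivalence relation, and $[i]$ denotes the class of $i$. Our assumptions are the following.

\medskip
\textbf{(H1).} $I+E_j(i)$ is invertible whenever $i\ne j$ and $\pi_{ij}>0$.

\textbf{(H2).} Any two regimes are equivalent or separated.
\medskip

Suppose that $i$ and $j$ are not separated. Then $a_i\equiv a_j$, and for some integer $M$ the semialgebraic set of $x$ at which \eqref{sep} has no solution has positive measure. So there is an open ball $\mathcal{B}$ such that
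\begin{equation}\label{nonsep}
b_{ij}(z)\in\operatorname{range}\sigma_i(z),\qquad |\sigma_i(z)^\dag b_{ij}(z)|^2\le M(1+|u|^2),\qquad z\in\mathcal{B}\times\R^m.
\end{equation}

\begin{proposition}\label{prop-dich}
Let $d=1$. Regimes $i$ and $j$ are neither equivalent nor separated if and only if
\begin{equation}\label{exc}
D(i)=D(j)=0,\qquad C(i)=\pm C(j)=c\,l^\top,\qquad b_{ij}(z)=c\,k(z),
\end{equation}
for nonzero $c,l\in\R^n$ and a linear form $k$ that is not a multiple of $z\mapsto l^\top x$. In particular, (H2) holds if $D(i)\neq0$ for all $i$.
\end{proposition}

\begin{proof}
A pair satisfying \eqref{exc} is not equivalent. It is not separated either, since \eqref{sep} fails for large $M$ whenever $l^\top x\ne0$.

Conversely, let $i$ and $j$ not be separated. Then $\sigma_j(z)=\pm\sigma_i(z)$ for each $z$. The sign can be taken constant, since a vector space is not a union of two proper subspaces. Write $\sigma=\sigma_i$ and $b=b_{ij}$, which are linear maps of $z$. By \eqref{nonsep}, their coordinates satisfy $b^r\sigma^s=b^s\sigma^r$ on an open set, hence everywhere.

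If $\sigma\equiv0$, then $b\equiv0$ by \eqref{nonsep}. If $\sigma$ has rank at least two, let $\sigma^1,\sigma^2$ be independent coordinates. Then $\sigma^1$ divides $b^1\sigma^2$, so $b^1=\theta\sigma^1$ for a constant $\theta$, and hence $b=\theta\sigma$. In both cases the regimes are equivalent.

If $\sigma$ has rank one, write $\sigma=c\,s(z)$. By \eqref{nonsep}, $b=c\,k(z)$, and $k$ vanishes on $\ker s\cap(\mathcal{B}\times\R^m)$. If $s$ depends on $u$, this is a nonempty open subset of $\ker s$, so $k=\theta s$ and the regimes are equivalent. Otherwise $s(z)=l^\top x$, and either the regimes are equivalent or \eqref{exc} holds.
\end{proof}

A strategy on a bounded interval is called \emph{elementary} if it has finitely many deterministic rational sampling times and takes finitely many values, all in $\mathbb{Q}^m$. The next lemma says that the class of the regime can be learned at negligible cost.

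\begin{lemma}\label{lem-test}
Let (H2) hold. There is a proper algebraic set $\Xi\subset\R^n$ with the following property. Let $\mathsf{K}\subset\R^n\setminus\Xi$ be compact and let $\eta>0$. Then there are an elementary strategy on an interval $[0,h]$ with $h\le\eta$, which always satisfies $\int_0^h|u|^2dt\le\eta$, and a Borel function $\hat\kappa$ of its samples, such that
\[
\PP_i(\hat\kappa=[i])\ge1-\eta\qquad\text{for all }i\in\mathcal{S},\ x\in\mathsf{K}.
\]
\end{lemma}

\begin{proof}
For each pair with $a_i\not\equiv a_j$, choose a rational $u^{ij}$ such that $(a_i-a_j)(\cdot,u^{ij})\not\equiv0$, and let $\Xi$ contain the zeros of this function. For each other separated pair, let $\Xi$ contain the semialgebraic null set of $x$ at which \eqref{sep} has no solution for some $M$.

It suffices to construct, for each separated pair and each compact set disjoint from $\Xi$, a test between the frozen regimes $i$ and $j$ whose duration, energy and error probabilities are arbitrarily small. Indeed, construct these tests for a compact neighbourhood of $\mathsf{K}$ and run them in succession. By \eqref{est}, with probability close to one there is no switch, the state stays in the neighbourhood, and the true regime wins all its tests. Any other regime that wins all its tests is then not separated from the true one, so it is equivalent to it.

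If $a_i\not\equiv a_j$, apply $u^{ij}$ for a short time $h$. On a fine grid, the realized quadratic variation divided by $h$ is close in probability to $a_i(x,u^{ij})$ or to $a_j(x,u^{ij})$, according to the regime. This holds uniformly on $\mathsf{K}$, where the distance between the two matrices is bounded below.

Now let $a_i\equiv a_j=a$. Let $\eta$ be small and rational, and let $\mathsf{K}'$ be a compact neighbourhood of $\mathsf{K}$ disjoint from $\Xi$. For $y\in\mathsf{K}'$, take $M=\eta^{-2}$ in \eqref{sep} and scale $w$ so that $\ip{w}{b_{ij}}=2(1+|u|^2)$. This gives
\begin{equation}\label{open}
\ip{w}{b_{ij}(y,u)}>1+|u|^2,\qquad \ip{a(y,u)w}{w}<4\eta^2(1+|u|^2).
\end{equation}
These conditions are open. By compactness, there are $r>0$ and a Borel map $y\mapsto(u,w)$ on $\mathsf{K}'$, with finitely many values and with $u$ rational, such that \eqref{open} remains true within distance $r$ of $y$.

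On a grid $t_k=k\Delta$ of $[0,\eta]$, let $(u_k,w_k)$ be the value of this map at $X(t_k)$. Apply $u_k$ as long as $X(t_k)\in\mathsf{K}'$ and $\sum_{s<k}(1+|u_s|^2)\Delta<\eta$, and apply zero afterwards. For small $\Delta$, the sum $\sum(1+|u_k|^2)\Delta$ over the active steps is at most $2\eta$. It is at least $\eta$ if $X$ stays in $\mathsf{K}'$, which by \eqref{est} has probability $1-O(\eta)$. Summing over the active steps, put
\[
\Upsilon=\sum_k\ip{w_k}{X(t_{k+1})-X(t_k)-b_j(X(t_k),u_k)\Delta}.
\]
The controls lie in a finite set independent of $\Delta$. Hence the largest oscillation of $X$ over a step tends to zero in probability as $\Delta\to0$, uniformly in $x\in\mathsf{K}$. Thus $\Upsilon=\Upsilon_0+\Upsilon_1+o(1)$, where $\Upsilon_1$ is a Brownian integral, $\Upsilon_0=0$ in regime $j$, and $\Upsilon_0=\sum_k\ip{w_k}{b_{ij}(X(t_k),u_k)}\Delta$ in regime $i$.

Consider the event that $X$ stays in $\mathsf{K}'$ and all oscillations are less than $r$. There, by \eqref{open}, $\Upsilon_0\ge\eta$ in regime $i$, and in both regimes the bracket of $\Upsilon_1$ is at most $8\eta^3$. The probability that this bound holds and $|\Upsilon_1|>\eta/4$ is at most $128\eta$. So choosing $i$ exactly when $\Upsilon>\eta/2$ gives error probabilities $O(\eta)$ for small $\Delta$.
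\end{proof}

Regimes that are not separated cannot be treated differently from the start.

\begin{lemma}\label{lem-no}
Let $i$ and $j$ not be separated, and let $x$ lie in the ball $\mathcal{B}$ of \eqref{nonsep}. Suppose that controls $u^\nu$ produced by strategies converge in $L^2((0,1)\times\Omega)$ under both $\PP_i$ and $\PP_j$. If the two limit processes tend to constants $u_i$ and $u_j$ as $t\downarrow0$, then $u_i=u_j$.
\end{lemma}

\begin{proof}
Let $\bar\PP_i$ and $\bar\PP_j$ be the laws of the state under the $\nu$-th strategy, conditioned on no switch in $[0,1]$. Let $\zeta$ be the minimum of $h\le1$, the exit time from $\mathcal{B}$, and the time at which $\int_0^t|u^\nu|^2ds$ reaches one. By $a_i\equiv a_j$, \eqref{nonsep} and Girsanov's theorem, $\bar\PP_j$ has a density with respect to $\bar\PP_i$ up to time $\zeta$, with second moment at most $e^{2M}$. Hence $\bar\PP_j(\mathsf{A})\le e^M\bar\PP_i(\mathsf{A})^{1/2}$ for
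\[
\mathsf{A}=\Big\{\zeta=h,\ \Big|\frac1h\int_0^hu^\nu dt-u_j\Big|<\frac12|u_i-u_j|\Big\}.
\]
If $u_i\ne u_j$, let $\nu\to\infty$ and then $h\downarrow0$. By \eqref{est}, the left side tends to one and the right side to zero, a contradiction.
\end{proof}

In the rest of this section we assume (H2) and construct the fixed filtration. For each class $\kappa$, let $b_\kappa$ and $\sigma_\kappa$ be the coefficients of one representative. Then
\[
\sigma_i=\sigma_\kappa O_i,\qquad b_i=b_\kappa+\sigma_\kappa\theta_i,\qquad i\in\kappa.
\]
By continuity, $\theta_i\in\operatorname{range}\sigma_\kappa(z)^\top$ wherever $\sigma_\kappa(z)$ has its maximal rank. The process $\int O_{\alpha_{t-}}dW$ is again a Brownian motion independent of $\alpha$, so we may take $O_i=I$.

Give a transition $i\to j$ with $\pi_{ij}>0$ the \emph{mark} $e=([i],[j],\gamma_{ij})$, and write $\gamma_e$ for the linear map $\gamma_{ij}$. The transition is \emph{silent} if $[i]=[j]$ and $\gamma_{ij}\equiv0$. Let $\mathcal{E}$ be the set of marks of the other transitions, and let $N_e$ count the transitions with mark $e\in\mathcal{E}$. Put $\kappa_t=[\alpha_t]$ and $Y(t)=W(t)+\int_0^t\theta_{\alpha_s}ds$. Then \eqref{state} reads
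\begin{equation}\label{stateG}
dX=b_{\kappa_t}(Z)\,dt+\sigma_{\kappa_t}(Z)\,dY+\sum_{e\in\mathcal{E}}\gamma_e(Z)\,dN_e.
\end{equation}
Let $\G=(\mathcal{G}_t)$ be generated by $\kappa_0$, $Y$ and the $N_e$. It depends on neither $x$ nor $u$. A \emph{$\G$-control} is a predictable functional of these data. Let $V^{\G}(x,p)$ be the infimum of $J(x,p;\cdot)$ over the admissible $\G$-controls. By \eqref{stateG}, every strategy produces a $\G$-control, so
\begin{equation}\label{easy}
V\ge V^{\G}.
\end{equation}

Let $\cK_\kappa$ be the cone of nonnegative row vectors in $\R^L$ supported in $\kappa$, and let $\cK=\bigcup_\kappa\cK_\kappa$. For $q\in\cK$, put $|q|=\sum_iq_i$ and $\E_q=\sum_iq_i\E_i$. Let $\Pi_e$ retain the entries of $\Pi$ that belong to transitions with mark $e$, and set
\[
\Pi_0=\Pi-\sum_{e\in\mathcal{E}}\Pi_e,\qquad H_k=\operatorname{diag}(\theta_{1k},\dots,\theta_{Lk}).
\]
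Let $\PP^0$ make $Y$ a Brownian motion and the $N_e$ unit-rate Poisson processes, all independent. Under $\PP^0$, $\kappa_t$ is the target class of the latest mark, or $\kappa_0$ before the first one. For $q\in\cK_{\kappa_0}$, let
\begin{equation}\label{zakai}
d\rho_t=\rho_t(\Pi_0+|\mathcal{E}|I)\,dt+\sum_k\rho_tH_k\,dY_k+\sum_e\rho_{t-}(\Pi_e-I)\,dN_e,\qquad\rho_0=q.
\end{equation}
Then, for every $\mathcal{G}_t$-measurable $\xi\ge0$,
\begin{equation}\label{bayes}
\E_q[\xi\,\mathbb{I}_{\{\alpha_t=j\}}]=\E^0[\xi\rho_t^j].
\end{equation}
This is the standard unnormalized form of the Wonham filter \cite{Wo,EAM}. Marks $e_1,e_2,\dots$ at times $t_1<t_2<\cdots$ contribute the product $q\,e^{t_1\Pi_0}\Pi_{e_1}e^{(t_2-t_1)\Pi_0}\cdots$, Girsanov's theorem adds the terms $H_k\,dY_k$, and the Poisson reference law accounts for the factor $e^{|\mathcal{E}|t}$. Thus $\rho_t/|\rho_t|$ is the conditional law of $\alpha_t$ given $\mathcal{G}_t$. Under $\PP^0$, a mark may send $\rho$ to zero. All integrands below are then zero.

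A \emph{face} of $\cK$ consists of the vectors with a given nonempty support. Let $\cO$ be the union of the faces whose support cannot be left by a silent transition. Between marks, the variables $\rho^i_te^{-\ip{\theta_i}{Y(t)}}$ solve a linear ordinary differential equation whose off-diagonal coefficients are positive multiples of the silent rates. Hence, until it vanishes, $\rho$ stays in one face of $\cO$ on each open interval between marks, including the interval before the first one.

Let $\cC$ be the set of continuous maps $P$ from $\cK$ to the symmetric $n\times n$ matrices that are positively homogeneous of degree one, concave on each $\cK_\kappa$ in the semidefinite order, and $C^2$ on each face. For a prior $p$, put $P(p)=\sum_\kappa P(p|_\kappa)$. Write $b_\kappa=A_\kappa x+B_\kappa u$ and $\gamma_e=E_ex+F_eu$, and let $C_{\kappa k}x+D_{\kappa k}u$ be the columns of $\sigma_\kappa$. For $q\in\cO\cap\cK_\kappa$, the vectors $q\Pi_0$ and $qH_k$ are tangent to the face of $q$. With derivatives taken in that face, put
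\[
P_e=P(q\Pi_e),\qquad\Lambda_k=P'(q)[qH_k],\qquad
\mathcal{A}P=P'(q)[q\Pi_0]+\frac12\sum_kP''(q)[qH_k,qH_k],
\]
and
\begin{equation}\label{MLN}
\begin{aligned}
\cM(P,q)&=\mathcal{A}P+PA_\kappa+A_\kappa^\top P+\sum_k\big(C_{\kappa k}^\top PC_{\kappa k}+\Lambda_kC_{\kappa k}+C_{\kappa k}^\top\Lambda_k\big)\\
&\quad+\sum_e(I+E_e)^\top P_e(I+E_e)+\sum_iq_iQ(i),\\
\cL(P,q)&=PB_\kappa+\sum_k(C_{\kappa k}^\top P+\Lambda_k)D_{\kappa k}+\sum_e(I+E_e)^\top P_eF_e+\sum_iq_iS(i)^\top,\\
\cN(P,q)&=\sum_kD_{\kappa k}^\top PD_{\kappa k}+\sum_eF_e^\top P_eF_e+\sum_iq_iR(i).
\end{aligned}
\end{equation}
Finally, let $\cH_P(q;z)=\ip{\cM x}{x}+2\ip{\cL u}{x}+\ip{\cN u}{u}$.

\begin{lemma}\label{lem-ito}
Let $P\in\cC$. Then $|\cL(P,q)|\le K|q|$ on $\cO$. Let $q\in\cK$, let $u$ be a $\G$-control with $\E_q\int_0^T|u|^2dt<\infty$, and let $\tau\le T$ be a stopping time. Suppose that $\cH_P\ge0$ on $\cO$, or that $\rho$ stays on $[0,\tau)$ in a fixed compact subset of one face of $\cO$. Then
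\begin{equation}\label{ito}
\E^0\Big[\ip{P(\rho_\tau)X(\tau)}{X(\tau)}+\int_0^\tau\sum_i\rho_t^i\ell_i(Z)\,dt\Big]=\ip{P(q)x}{x}+\E^0\int_0^\tau\cH_P(\rho_t;Z)\,dt.
\end{equation}
If $\cH_P\ge0$ on $\cO$ and $\E_q\int_0^\infty|Z|^2dt<\infty$, then
\begin{equation}\label{ident}
J(x,q;u)=\ip{P(q)x}{x}+\E^0\int_0^\infty\cH_P(\rho_t;Z)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Continuity and homogeneity give $|P(q)|\le K|q|$. On a fixed interval around zero, the function $s\mapsto\ip{P(q+sqH_k)x}{x}$ is concave and bounded by $K|q||x|^2$. Hence $|\Lambda_k|\le K|q|$, and the bound on $\cL$ follows.

Apply It\^o's formula under $\PP^0$ to $\ip{P(\rho)X}{X}$ between marks, add the jumps, and compensate them. By Euler's identity, the term $|\mathcal{E}|I$ in \eqref{zakai} contributes $|\mathcal{E}|\ip{PX}{X}$, which cancels the pre-jump terms of the compensator. The drift is therefore $\cH_P(\rho;Z)-\sum_i\rho^i\ell_i(Z)$. The Brownian integrands are bounded by $K|\rho||X||Z|$, and the jump integrands by $K|\rho||Z|^2$.

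At time zero, or at a mark, $\rho$ may lie outside $\cO$. In that case we apply the formula from a slightly later time and pass to the limit. This is justified by the continuity of $P$, the bounds just given, and monotone convergence for $\cH_P\ge0$.

By \eqref{est} and \eqref{bayes}, $\E^0\int_0^T|\rho||Z|^2dt<\infty$. The same computation for $P(q)=|q|I$, with the Burkholder--Davis--Gundy inequality, gives $\E^0\sup_{t\le T}|\rho_t||X(t)|^2<\infty$. So the stochastic integrals are martingales, and \eqref{ito} follows. For \eqref{ident}, let $T\to\infty$ along a sequence on which $\E_q|X(T)|^2\to0$.
\end{proof}

\section{Main results}\label{sec-3}
We first prove that \eqref{easy} is an equality almost everywhere. For a constant $g\ge0$, write
\[
J_T(x,p;u)=\E_p\Big[\int_0^T\ell_{\alpha_t}(Z)\,dt+g|X(T)|^2\Big].
\]

\begin{theorem}\label{thm-red}
Let (H1) and (H2) hold. There is a Borel set $\cX\subset\R^n$ of full measure, depending only on the state equation, such that the following statements hold for all weights and all priors $p$.
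\begin{itemize}
\item[(i)] For $x\in\cX$ and rational $T>0$, the infimum of $J_T(x,p;\cdot)$ over the elementary strategies equals its infimum over the square-integrable $\G$-controls.
\item[(ii)] The system is stabilizable if and only if every $x$ has an admissible $\G$-control. In that case $V(x,p)=V^{\G}(x,p)$ for all $x\in\cX$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: the set $\cX$.} Choose a nonzero polynomial $f(z)$ that vanishes in each of the following cases: $x\in\Xi\cup\{0\}$; some $\sigma_\kappa(z)$ has less than its maximal rank; two different maps among $0$ and the $\gamma_e$ agree at $z$. The set $\mathbb{A}=\{u\in\mathbb{Q}^m:f(\cdot,u)\not\equiv0\}$ is dense in $\R^m$. The set
\[
\cX_0=\{x:f(x,u)\ne0\text{ for all }u\in\mathbb{A}\}
\]
has full measure.

Let $\mathcal{V}$ be the countable set of deterministic step controls with finitely many steps, rational breakpoints and rational values. For $v\in\mathcal{V}$, the state is $\Phi(t)x+\psi_v(t)$, and $\Phi(t-)$ is invertible by (H1). Let $\cX_{r+1}$ consist of those $x\in\cX_r$ such that, for all $v\in\mathcal{V}$ and all $i$, $\PP_i$-almost surely,
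\begin{equation}\label{generic}
X(t-)\in\cX_r\quad\text{for all rational $t>0$, at all switching times, and for almost every $t$.}
\end{equation}
By Fubini's theorem and induction, each $\cX_r$ has full measure. Put $\cX=\bigcap_r\cX_r$. For $x\in\cX$, property \eqref{generic} holds with $\cX$ in place of $\cX_r$. It then holds for every predictable control $u$ with paths in $\mathcal{V}$, because $X^u=X^v$ almost surely on $\{u=v\}$.

\textbf{Step 2: reduction to feedback of the state and the class.} Fix $x\in\cX$. Consider the controls $v=\sum_kv_k\mathbb{I}_{(t_k,t_{k+1}]}$ on finite rational partitions of $[0,T]$, where $v_0\in\mathbb{A}$ is deterministic and $v_k$ is $\mathcal{G}_{t_k}$-measurable with finitely many values in $\mathbb{A}$. They are dense among the square-integrable $\G$-controls, and $J_T$ is continuous. Fix such a $v$. By Step 1, $f(Z(t))\ne0$ for almost every $t\le T$ and at every switch in $(0,T]$.

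Write $\sigma=\sigma_{\kappa_{t-}}(Z(t))$, and let $\Gamma=\sigma^\dag\sigma$ be the orthogonal projection onto the range of $\sigma^\top$. Take an additional independent Brownian motion $W^\circ$ and put
\[
d\widetilde W=\Gamma\,dW+(I-\Gamma)\,dW^\circ,\qquad dW'=(I-\Gamma)\,dW+\Gamma\,dW^\circ.
\]
By L\'evy's theorem, $(\widetilde W,W')$ is a $2d$-dimensional Brownian motion in the filtration enlarged at time zero by the whole path of $\alpha$. So $\alpha$, $\widetilde W$ and $W'$ are independent. Since $\sigma\,d\widetilde W=\sigma\,dW$, the state solves \eqref{state} with $\widetilde W$ in place of $W$.

For almost every $t$ we have $(I-\Gamma)\theta_{\alpha_t}=0$. With $X^c$ denoting $X$ minus the sum of its jumps, it follows that
\begin{equation}\label{recover}
dY=\sigma^\dag\big(dX^c-b_{\kappa_t}(Z)\,dt\big)+(I-\Gamma)\,dW'.
\end{equation}
Since $f(Z(t))\neq0$ at a switch, the non-silent switches are exactly the times at which $X$ or $\kappa$ jumps. Their marks are determined by $\kappa_{t-}$, $\kappa_t$, $\Delta X(t)$ and $Z(t)$. By induction on $k$, we obtain
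\[
v_k=\varphi_k\big((X,\kappa)|_{[0,t_k]},W'\big)\quad\text{almost surely,}
\]
for Borel maps $\varphi_k$ into a finite set $\mathbb{A}_0\subset\mathbb{A}$, with $\varphi_0$ constant.

For each fixed path $w$, the rules $\varphi_k(\cdot,w)$ define a control of the system driven by $(\alpha,\widetilde W)$. By independence, $J_T(v)$ is the average of the costs of these controls over the law of $W'$. So one of them costs at most $J_T(v)$. Since $(\alpha,\widetilde W)$ has the law of $(\alpha,W)$, we may use its rules in the original system. This gives a control $\bar v$, with state $\bar X$, such that $J_T(\bar v)\le J_T(v)$ and each $\bar v_k\in\mathbb{A}_0$ is a function of $(\bar X,\kappa)|_{[0,t_k]}$.

\textbf{Step 3: replacing the class by tests.} Fix $\varepsilon>0$, and let $\omega>0$ be smaller than all distances between distinct points of $\mathbb{A}_0$. Almost surely there is no jump at any $t_k$. So we can choose finitely many rational times $s_l\in(0,T)$, different from the $t_k$, and continuous functions $\phi_k$, such that with probability at least $1-\varepsilon$,
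\[
\big|\phi_k\big((\bar X(s_l),\kappa_{s_l})_{s_l<t_k}\big)-\bar v_k\big|<\omega/4\qquad\text{for all }k.
\]
By Step 1, $\bar X(s_l)\notin\Xi$ almost surely. Choose a compact set $\mathsf{K}$, disjoint from $\Xi$, whose interior contains all the $\bar X(s_l)$ with probability at least $1-\varepsilon$.

Let $u^\eta$ equal $\bar v$, except that at each $s_l$ it runs the test of Lemma \ref{lem-test} on its own state $X^\eta$. Denote the results by $\hat\kappa_l$. For small $\eta$, the tests are disjoint and each ends before the next $t_k$. We have $\int_0^T|u^\eta-\bar v|^2dt=O(\eta)$ on every path, so $X^\eta\to\bar X$ uniformly in probability. By the Markov property and Lemma \ref{lem-test}, the following event has probability at least $1-3\varepsilon$ for small $\eta$: for every $k$, the point of $\mathbb{A}_0$ nearest to $\phi_k((X^\eta(s_l),\hat\kappa_l)_{s_l<t_k})$ is $\bar v_k$.

Let $\hat u$ be the elementary strategy that runs the same tests and otherwise applies these nearest points, computed from its own samples. By induction over the sampling times, $\hat u=u^\eta$ on the event above. Outside the tests, $\hat u$ takes values in $\mathbb{A}_0$. Hence
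\[
\E_p\int_0^T|\hat u-\bar v|^2dt\le K\varepsilon+O(\eta),
\]
with $K$ depending only on $T$ and $\mathbb{A}_0$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves (i).

\textbf{Step 4: the infinite horizon.} The initial states with an admissible $\G$-control form a subspace. If the system is stabilizable, this subspace is $\R^n$.

Conversely, suppose that it is $\R^n$, and choose admissible $\G$-controls depending linearly on $x$. Under the uniform prior $p^\circ$, there are $K_0>0$ and a rational $T\ge1$ such that
\[
\E_{p^\circ}\int_0^\infty|Z|^2dt\le K_0|x|^2,\qquad\E_{p^\circ}|X(T)|^2\le\frac{|x|^2}{8L}\qquad\text{for all }x.
\]
By (i), each $x\in\cX$ has an elementary strategy with
\begin{equation}\label{contract}
\E_{p^\circ}\Big[|X(T)|^2+\frac1{8LK_0}\int_0^T|Z|^2dt\Big]<\frac{|x|^2}{2L}.
\end{equation}
This strategy can be chosen in a Borel way. Indeed, the elementary strategies whose decision sets lie in the algebra generated by rational boxes form a countable family. Any elementary strategy agrees, with probability arbitrarily close to one, with a member of this family that has the same grid and the same values. We take the first member that satisfies \eqref{contract}.

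Under each $\PP_i$, the expectation in \eqref{contract} is less than $|x|^2/2$. By Step 1, $X(T)\in\cX$ almost surely. Repeating the construction on successive intervals of length $T$ gives a strategy with
\begin{equation}\label{stab}
\E_i\int_0^\infty|Z|^2dt\le8LK_0|x|^2,\qquad i\in\mathcal{S},\ x\in\cX.
\end{equation}
So the system is stabilizable. Choose $g$ such that this strategy costs at most $g|x|^2$ in every initial regime.

Finally, let $u$ be an admissible $\G$-control at $x\in\cX$, and let $T>0$ be any rational. Every elementary strategy on $[0,T]$ can be continued by the strategy in \eqref{stab}. By (i), it follows that $V(x,p)\le J_T(x,p;u)$. Let $T\to\infty$ along rationals for which $\E_p|X^u(T)|^2\to0$. We get $V(x,p)\le J(x,p;u)$, which with \eqref{easy} proves (ii).
\end{proof}

\begin{remark}
The conclusion of (ii) holds for every class of admissible controls that contains the admissible strategies and consists of $\G$-controls. It therefore does not rest on the particular definition of a strategy.
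\end{remark}

We now compute the value. Consider the linear matrix differential inequality
\begin{equation}\label{LMI}
\begin{pmatrix}\cM(P,q)&\cL(P,q)\\ \cL(P,q)^\top&\cN(P,q)\end{pmatrix}\ge0,\qquad q\in\cO,
\end{equation}
which says that $\cH_P\ge0$, and the Riccati equation
\begin{equation}\label{RE}
\cM-\cL\cN^\dag\cL^\top=0,\qquad\cL(I-\cN\cN^\dag)=0,\qquad\cN\ge0\qquad\text{on }\cO.
\end{equation}
Completing the square shows that \eqref{RE} implies \eqref{LMI}.

\begin{definition}
A \emph{gain} is a bounded Borel map $\Theta:\cO\to\R^{m\times n}$ that is homogeneous of degree zero. Its outcome is the $\G$-control
\begin{equation}\label{feedback}
u(t)=\Theta(\rho_{t-})X(t-),\qquad t>0.
\end{equation}
The gain is \emph{stabilizing} if $\E_q\int_0^\infty|Z|^2dt<\infty$ for all $x$ and all $q\in\cK$, where $\rho_0=q$. It is \emph{optimal} if, in addition, for every prior $q\in\cK$ its cost equals $V(x,q)$ for almost every $x$. A solution $P\in\cC$ of \eqref{RE} is \emph{stabilizing} if $\cN\Theta+\cL^\top=0$ on $\cO$ for some stabilizing gain $\Theta$.
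\end{definition}

The outcome \eqref{feedback} is in general not itself a strategy. Part (iii) below describes it as a limit of strategies.

\begin{theorem}\label{thm-ric}
Let (H1) and (H2) hold. The system is stabilizable if and only if \eqref{RE}, with $Q=I$, $S=0$ and $R=I$, has a solution $P\ge0$ in $\cC$. If the system is stabilizable, then the following statements hold for arbitrary weights.
\begin{itemize}
\item[(i)] Problem (H-SLQ)$_\infty$ is finite if and only if \eqref{LMI} has a solution in $\cC$. In that case there is a largest solution $P\in\cC$. It is real analytic on every face, and
\begin{equation}\label{value}
V(x,p)=\ip{P(p)x}{x}\qquad\text{for all }x\in\cX\text{ and all }p.
\end{equation}
\item[(ii)] An optimal gain exists if and only if \eqref{RE} has a stabilizing solution. Such a solution is unique, and it is the function $P$ in (i).
\item[(iii)] If the problem is strictly finite, then $P$ is a stabilizing solution of \eqref{RE}, and $\cN(P,q)\ge\delta|q|I$ for some $\delta>0$. The gain $\widehat\Theta=-\cN^{-1}\cL^\top$ is optimal. For $x\in\cX$, every minimizing sequence of strategies converges to its outcome in $L^2(dt\times d\PP_p)$.
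\end{itemize}
\end{theorem}

\begin{proof}
We assume stabilizability and prove (i)--(iii). The first assertion is proved at the end.

\textbf{Sufficiency in (i).} If $\widetilde P\in\cC$ solves \eqref{LMI}, then \eqref{ident}, applied in each class, gives
\begin{equation}\label{lower}
V(x,p)\ge V^{\G}(x,p)\ge\ip{\widetilde P(p)x}{x}.
\end{equation}

\textbf{Necessity in (i).} Fix a class $\kappa$. Let $\mathcal{Z}$ be the linear space of pairs $\zeta=(x,u)$, where $u$ is a $\G$-control with $\E_i\int_0^\infty|Z|^2dt<\infty$ for all $i\in\kappa$. The cost $J_i(\zeta)$ under $\PP_i$ is a quadratic form on $\mathcal{Z}$. For $q\in\cK_\kappa$, put
\[
v(x,q)=\inf_{u:\,(x,u)\in\mathcal{Z}}\ \sum_iq_iJ_i(x,u).
\]
Since $\kappa_0$ is $\mathcal{G}_0$-measurable, $V^{\G}(x,p)=\sum_\kappa v(x,p|_\kappa)$.

Choose a linear map $U$ with $(x,Ux)\in\mathcal{Z}$ for all $x$. By finiteness and Theorem \ref{thm-red}, $\inf_uJ_i(x,u)>-\infty$ for almost every $x$. Hence $J_i(0,\cdot)\ge0$, and
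\[
\inf_uJ_i(x,u)=J_i(x,Ux)-\|\lambda_x\|^2.
\]
Here $\lambda_x(u)$ is the polarization of $J_i$ at $(x,Ux)$ and $(0,u)$, and the norm is dual to the seminorm $J_i(0,\cdot)^{1/2}$. The set of $x$ with $\|\lambda_x\|<\infty$ is a subspace of full measure, so it is $\R^n$. Thus there is a constant $c$ such that $\hat J_i\triangleq J_i+c|x|^2\ge|x|^2$ on $\mathcal{Z}$ for all $i\in\kappa$.

Fix a face, with support $\mathcal{I}\subset\kappa$. Complete $\mathcal{Z}$, modulo null vectors, in the norm $(\sum_{i\in\mathcal{I}}\hat J_i)^{1/2}$. On this Hilbert space, $\hat J_i(\zeta)=\ip{\mathsf{T}_i\zeta}{\zeta}$ with $\mathsf{T}_i\ge0$ and $\sum_{i\in\mathcal{I}}\mathsf{T}_i=I$. The map $\mathsf{x}:\zeta\mapsto x$ is bounded and onto. Each fibre of $\mathsf{x}$ in $\mathcal{Z}$ is dense in the corresponding fibre of the completion, as one sees by correcting with $U$. For $q$ in the face, $\sum_iq_i\mathsf{T}_i\ge(\min_{i\in\mathcal{I}}q_i)I$. Minimizing over a fibre gives $v(x,q)=\ip{P(q)x}{x}$, where
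\begin{equation}\label{pencil}
P(q)=\Big[\mathsf{x}\Big(\sum_{i\in\mathcal{I}}q_i\mathsf{T}_i\Big)^{-1}\mathsf{x}^*\Big]^{-1}-c|q|I.
\end{equation}
So $P$ is real analytic on the face.

As an infimum of linear functions, $v(x,\cdot)$ is concave, positively homogeneous and upper semicontinuous on $\cK_\kappa$. A finite concave function on a polyhedral cone is also lower semicontinuous \cite[Theorem 10.2]{R}. Hence $P\in\cC$. Formula \eqref{value} follows from Theorem \ref{thm-red}, and by \eqref{lower}, $P$ dominates every solution of \eqref{LMI} in $\cC$.

It remains to show that $P$ solves \eqref{LMI}. Let $\varepsilon>0$. For each $q$, the form $\sum_iq_iJ_i-\ip{P(q)x}{x}$ is nonnegative on $\mathcal{Z}$. By the Cauchy--Schwarz inequality, near-minimizers at the basis vectors of $\R^n$ therefore extend to a linear map $U$ with
\[
\sum_iq_iJ_i(x,Ux)\le\ip{P(q)x}{x}+\varepsilon|q||x|^2\qquad\text{for all }x.
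\]
Since $P$ is continuous and $\{|q|=1\}$ is compact, finitely many such maps suffice for all $q\in\cK$.

Let $q\in\cO$ and $z=(x,u)$. Let $\tau$ be the minimum of $h$, the time of the first mark, and the exit time of $\rho$ from a compact neighbourhood of $q$ in its face. Apply the constant control $u$ until $\tau$. Then use the map attached to $\rho_\tau$, evaluated at $X(\tau)$; if $\rho_\tau=0$, use any of the maps of the current class. This control is admissible. The strong Markov property under $\PP^0$ gives
\[
\ip{P(q)x}{x}\le\E^0\Big[\int_0^\tau\sum_i\rho^i_t\ell_i(Z)\,dt+\ip{P(\rho_\tau)X(\tau)}{X(\tau)}+\varepsilon|\rho_\tau||X(\tau)|^2\Big].
\]
Letting $\varepsilon\to0$ and using \eqref{ito}, we get $\E^0\int_0^\tau\cH_P(\rho_t;Z)\,dt\ge0$. Dividing by $h$ and letting $h\downarrow0$ gives $\cH_P(q;z)\ge0$.

\textbf{Sufficiency in (ii).} Let $\widetilde P$ be a stabilizing solution, with gain $\Theta$. By (i), the problem is finite and $\widetilde P\le P$. By \eqref{ident} for $\widetilde P$, the outcome of $\Theta$ costs $\ip{\widetilde P(q)x}{x}$. By \eqref{ident} for $P$, it costs at least $\ip{P(q)x}{x}$. So $\widetilde P=P$, and $\Theta$ is optimal.

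\textbf{Necessity in (ii).} Let $\Theta$ be optimal. Then the problem is finite. The cost of the outcome is quadratic in $x$, so it equals $\ip{P(q)x}{x}$ for all $x$ and $q$. By \eqref{ident}, $\cH_P(\rho_t;X,\Theta(\rho_t)X)=0$ almost everywhere. Put
\[
\cO'=\{q\in\cO:\ \cH_P(q;x,\Theta(q)x)=0\text{ for all }x\}.
\]
Before the first mark, the closed-loop flow is invertible, so $\rho_t\in\cO'$ for almost every such $t$. By the Markov property, this holds for almost every $t$ until $\rho$ vanishes. Letting $t\downarrow0$ shows that $\cO'$ is dense in each face of $\cO$.

Since $\cH_P$ is continuous on faces, each $q\in\cO$ has a matrix $\Theta'$ with $|\Theta'|\le\sup|\Theta|$ and $\cH_P(q;x,\Theta'x)=0$ for all $x$. As $\cH_P\ge0$, this gives $\cN\Theta'+\cL^\top=0$, equation \eqref{RE}, and $|\cN^\dag\cL^\top|\le\sup|\Theta|$. Replacing $\Theta$ by $-\cN^\dag\cL^\top$ outside $\cO'$ does not change its outcomes. So $P$ is a stabilizing solution.

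\textbf{Proof of (iii).} Let $P^\delta$ be given by (i) for the weights $\ell_i-\delta|z|^2$. Then $P\ge P^\delta$. The expression $\cN$ is monotone in $P$ and contains no derivative, so \eqref{LMI} for $P^\delta$ gives $\cN(P,q)\ge\delta|q|I$. By Lemma \ref{lem-ito}, $\widehat\Theta$ is bounded.

Fix $x$ and $q\in\cK\setminus\{0\}$. The processes $Z$ generated by $\G$-controls with $\E_q\int_0^\infty|Z|^2dt<\infty$ form a nonempty closed affine subspace of $L^2$. By \eqref{ident} for $P^\delta$ at initial state zero, the cost is uniformly convex on this subspace. So it has a unique minimizer $Z^*=(X^*,u^*)$, to which all minimizing sequences converge. The minimum is at least $\ip{P(q)x}{x}$ by \eqref{ident}, and at most $v(x,q)=\ip{P(q)x}{x}$. Hence $\cH_P(\rho_t;Z^*)=0$ almost everywhere. Now
\[
\cH_P(q;z)=\ip{(\cM-\cL\cN^{-1}\cL^\top)x}{x}+\ip{\cN(u-\widehat\Theta x)}{u-\widehat\Theta x},
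\]
and both terms are nonnegative. The vanishing of the second shows that $u^*$ is the outcome of $\widehat\Theta$, which is therefore stabilizing and optimal. For $q\in\cO$, letting $t\downarrow0$ in the first gives \eqref{RE}. By \eqref{value} and \eqref{ident}, a minimizing sequence of strategies for $(x,p)$ is minimizing for each nonzero $p|_\kappa$, so it converges as claimed.

\textbf{Stabilizability.} The weights $\ell_i=|z|^2$ are positive definite, so necessity follows from (iii). Conversely, let $P\ge0$ in $\cC$ solve \eqref{RE} for these weights. Then $\cN\ge|q|I$, so $\widehat\Theta$ is bounded. In the class $\kappa$, start $\rho$ from the vector $q$ whose entries on $\kappa$ all equal one. By \eqref{ito}, the outcome satisfies $\sum_{i\in\kappa}\E_i\int_0^T|Z|^2dt\le\ip{P(q)x}{x}$ for every $T$. So every $x$ has an admissible $\G$-control, and Theorem \ref{thm-red}(ii) applies.
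\end{proof}

\begin{remark}
If $d=1$ and all classes are singletons, then $P(q)=q_iP(i)$ on $\cK_{\{i\}}$, and \eqref{RE} is the system of CAREs in \cite{DWXZ}. Part (ii) then reduces to \cite[Theorem 3.1]{DWXZ}, from whose proof we take the passage from dynamic programming to \eqref{LMI}. In general, the second-order part of $\mathcal{A}$ has rank at most $d$, however large the class, and regularity comes from \eqref{pencil}. Concavity of a value in the belief is classical \cite{As}. Schur complements of positive linear pencils, such as \eqref{pencil}, were studied by Bessmertny\u{\i} \cite{Be}.
\end{remark}

We close this section with two converse statements. Let $V^{\rm obs}(x,i)$ be the value when $\alpha$ and $W$ are observed, as in \cite{DWXZ}.

\begin{theorem}\label{thm-conv}
Let (H1) hold.
\begin{itemize}
\item[(i)] Suppose that some feedback $u=\Theta(\alpha_{t-})X(t-)$ makes \eqref{state} $L^2$-stable. Any two distinct regimes are separated if and only if, for all weights and all priors,
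\[
V(x,p)=\sum_ip_iV^{\rm obs}(x,i)\qquad\text{for almost every }x.
\]
\item[(ii)] Let $d=1$ and let the prior be uniform. Then (H2) holds if and only if there is a filtration $\mathbb{H}$, independent of $x$, with the following property. For almost every $x$, the closure in $L^2((0,1)\times\Omega)$ of the square-integrable controls produced by strategies is the space of all square-integrable $\mathbb{H}$-predictable controls.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If all pairs are separated, then $\G$ is the filtration of $(\alpha,W)$, and Theorem \ref{thm-red} applies. Suppose instead that $i\ne j$ are not separated. The second moments under a feedback $\Theta(\alpha_{t-})X(t-)$ solve a linear differential equation with constant coefficients, so stability is an open condition on $\Theta$. We may therefore assume that $\Theta(i)\ne\Theta(j)$. Take $\ell_r=|u-\Theta(r)x|^2$, so that $V^{\rm obs}=0$.

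Let $x\in\mathcal{B}$ satisfy $\Theta(i)x\ne\Theta(j)x$, and suppose that $V(x,p^\circ)=0$. Along a minimizing sequence, $u^\nu-\Theta(\alpha)X^\nu\to0$ in $L^2$. By \eqref{est} for the closed-loop system, $u^\nu$ converges on $[0,1]$ to the closed-loop control. Its initial value is $\Theta(i)x$ under $\PP_i$ and $\Theta(j)x$ under $\PP_j$, contrary to Lemma \ref{lem-no}. So $V(\cdot,p^\circ)>0$ on a nonempty open set.

(ii) Suppose that (H2) holds. Let $\mathbb{H}$ be generated by $\kappa_0$, the $N_e$ and $\int\mathbb{I}_{\{\sigma_{\kappa_t}\not\equiv0\}}dY$. By \eqref{stateG}, strategies produce $\mathbb{H}$-predictable controls. In Step 2 of the proof of Theorem \ref{thm-red}, we now have $\Gamma=\mathbb{I}_{\{\sigma_{\kappa_t}\not\equiv0\}}$ almost everywhere. By \eqref{recover}, an $\mathbb{H}$-predictable step control of the kind used there is a feedback of $(X,\kappa)$ alone. Step 3 approximates it by strategies.

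Conversely, suppose that $\mathbb{H}$ exists and (H2) fails. Then some pair satisfies \eqref{exc}. We may take $\mathbb{H}$ complete and right-continuous. A strategy may apply a constant control until a rational time $t$, and then any bounded Borel function of $X(t)$. So, for almost every $x$, the state under any constant control is $\mathbb{H}$-adapted on $[0,1)$.

Choose such initial states and constant controls $z_1,z_2$, with $l^\top x_r\ne0$ and $k(z_1)/l^\top x_1\ne k(z_2)/l^\top x_2$. For small $t$, put
\[
R_r(t)=\int_0^t\frac{\ip{c}{dX^r(s)-b_j(Z^r(s))\,ds}}{|c|^2\;l^\top X^r(s-)},\qquad r=1,2.
\]
In regimes $i$ and $j$, the Brownian terms cancel in $R_1-R_2$. As $t\downarrow0$, the ratio $(R_1-R_2)(t)/t$ tends to zero under $\PP_j$, and to a nonzero constant under $\PP_i$. Thus $\mathbb{H}$ contains at time zero an event $\mathsf{A}$ with $\PP_i(\mathsf{A})=1$ and $\PP_j(\mathsf{A})=0$. For a constant $u_0\ne0$, the control $\mathbb{I}_{\mathsf{A}}u_0$ is then a limit of strategies for almost every $x\in\mathcal{B}$. This contradicts Lemma \ref{lem-no}.
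\end{proof}

\section{Application to lifetime wealth tracking problem}\label{sec-4}
Consider the tracking problem of \cite[Section 4]{DWXZ} for an investor who observes only the wealth. We take a constant interest rate $r$ and a constant discount rate $\beta>r$. In regime $i$, the risky asset has appreciation rate $\mu(i)$ and volatility $\varsigma(i)>0$. Its relative price jump at a switch to $j$ is $g_j(i)$. Let $X$ be the difference between the wealth and a target growing at rate $r$, and let $u$ be the risky position, both multiplied by $e^{-\beta t}$. Then
\[
dX=[(r-\beta)X+(\mu(\alpha_t)-r)u]\,dt+\varsigma(\alpha_t)u\,dW+\sum_jg_j(\alpha_{t-})u\,d\widetilde N_j,\qquad\ell_i=x^2+\lambda u^2,
\]
where $\lambda>0$.

\begin{proposition}\label{prop-app}
For all such parameters, \eqref{RE} has exactly one nonnegative solution $P\in\cC$. It is stabilizing, and $V(x,p)=P(p)x^2$ for all $x\in\R$ and all $p$.
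\end{proposition}

\begin{proof}
(H1) holds because $E_j(i)=0$, and (H2) holds by Proposition \ref{prop-dich}. The zero control is admissible and the weights are positive definite, so Theorem \ref{thm-ric}(iii) gives a nonnegative stabilizing solution. Any nonnegative solution has $\cN\ge\lambda|q|$ and is stabilizing by \eqref{ito}. Uniqueness follows from Theorem \ref{thm-ric}(ii). Since $V(cx,p)=c^2V(x,p)$ for $c\ne0$ and $V(0,p)=0$, formula \eqref{value} holds for every $x$.
\end{proof}

Here two regimes are equivalent exactly when their volatilities agree. Take a bull regime $1$ and a bear regime $2$ with common volatility $\varsigma$ and with $\pi_{12},\pi_{21}>0$. Suppose that the bear market begins with a crash, $g=g_2(1)<0$, and ends without a price jump, $g_1(2)=0$. The recovery is then a silent transition. Let $y$ be the probability of the bull regime, and put
\[
f(y)=P(y,1-y),\qquad\bar\mu(y)=y\mu(1)+(1-y)\mu(2),\qquad\theta=\frac{\mu(1)-\mu(2)-\pi_{12}g}{\varsigma}.
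\]
The expressions \eqref{MLN} give
\begin{align*}
\cL(y)&=(\bar\mu(y)-r)f(y)+\varsigma\theta\,y(1-y)f'(y)+\pi_{12}\,g\,y\,\big(f(0)-f(y)\big),\\
\cN(y)&=\lambda+\varsigma^2f(y)+\pi_{12}\,g^2y\,f(0).
\end{align*}
The Riccati equation becomes
\begin{equation}\label{ode}
\frac{\theta^2}{2}y^2(1-y)^2f''+(1-y)(\pi_{21}-\pi_{12}y)f'+\pi_{12}y\big(f(0)-f\big)+2(r-\beta)f+1=\frac{\cL(y)^2}{\cN(y)}.
\end{equation}
It holds for $0<y<1$, and at $y=1$ with the derivative terms omitted. By Proposition \ref{prop-app}, it has exactly one nonnegative concave solution in $C[0,1]\cap C^2(0,1)$, and this solution is analytic on $(0,1)$. The optimal position is $-\cL(y)/\cN(y)$ times the tracking error. At $y=1$, equation \eqref{ode} is the bull-market equation of \cite{DWXZ}, with $f(0)$ in place of the bear-market coefficient.

\section{Examples}\label{sec-5}
\begin{example}
Let $dX=[A(\alpha_t)X+B(\alpha_t)u]dt+u\,dW$ with $n=m=d=1$. Under a constant gain $u=\Theta X$ with $\Theta\ne0$, observing $X$ amounts to observing a function of $\alpha$ in white noise. Nevertheless, regimes with different $A(i)$ are separated, since a brief pause of the control removes the noise. Regimes with the same $A(i)$ are equivalent. So the value is that of a controller who knows $A(\alpha_t)$ and observes $B(\alpha_t)\,dt+dW$.
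\end{example}

In the next two examples, $L=2$, $\Pi=0$, the prior is uniform, and $\epsilon_1=1$, $\epsilon_2=-1$.

\begin{example}
Without (H2), the value need not be quadratic. Let
\[
dX_1=-X_1dt,\quad dX_2=-X_2dt,\quad dX_3=(-X_3+\epsilon_\alpha X_2)dt+X_1dW,\qquad\ell_i=(u-\epsilon_ix_2)^2.
\]
The two regimes satisfy \eqref{exc}. Since $d(e^tX_3)=\epsilon_\alpha x_2\,dt+x_1dW$, for $x_1\ne0$ we have
\[
V(x,p)=x_2^2\,\chi(|x_2/x_1|),\qquad\chi(s)=\int_0^\infty e^{-2t}\,\E\operatorname{Var}\big(\epsilon_\alpha\mid s\epsilon_\alpha t+W(t)\big)\,dt.
\]
Here $\chi$ is continuous, $\chi\le\chi(0)=1/2$, and $\chi(s)\to0$ as $s\to\infty$. A quadratic form between $0$ and $x_2^2/2$ is a multiple of $x_2^2$, so $V(\cdot,p)$ does not agree almost everywhere with any quadratic form. Adding a coordinate $dX_4=-X_4dt+u\,dW_2$ does not change the value. Thus control-dependent noise alone is not enough when $d=2$.
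\end{example}

\begin{example}
The exceptional null set cannot be removed. Let $dX_1=-X_1dt$, $dX_2=-\alpha X_2dt$ and $\ell_i=(u-\epsilon_ix_1)^2$. The regimes are separated. We have $V=0$ when $x_2\ne0$, and $V=x_1^2/2$ when $x_2=0$.

This also shows that Theorem \ref{thm-red} needs (H1). Add an initial regime $3$, with drift $(-x_1,-3x_2)$ between switches and cost $u^2$. Let it switch to $1$ and to $2$ at equal positive rates, and let both switches reset $X_2$ to zero. All pairs are still separated and $V^{\G}=0$, but $V>0$ whenever $x_1\ne0$.
\end{example}

\end{document}
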